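# A Short Proof of the Conditional Γ-Minimax Formula for the Normal Model With Bounded Prior Covariance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pham, Bui, and Venkatesh obtained the conditional Γ-minimax estimate in closed form for a normal model whose prior covariance lies between two matrix bounds, provided that a data-dependent vector lies in the principal eigenspace of the difference of the posterior bounds. We give a short proof of their theorem. The maximization over matrices is reduced to one inequality between two scalars, which treats both regimes of the solution at once and needs no auxiliary results on traces, convexity, or the geometry of the constraint set. The proof gives uniqueness and the minimax risk. It also bounds the error of the formula when the eigenspace condition fails. A separate short argument proves, in every dimension, their conjecture that worst-case posterior means lie on the boundary of the ellipsoid of posterior means.**

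***Index Terms*—Conditional gamma-minimax, least favorable prior, Löwner order, normal model, robust Bayesian analysis.**

## I. Introduction

Let a parameter $\boldsymbol\theta\in\mathbb R^K$ be observed through the model

$$\mathbf y|\boldsymbol\theta\sim\mathcal N(\mathbf C\boldsymbol\theta,\mathbf R_{\mathbf{nn}}),\qquad \boldsymbol\theta\sim\mathcal N(\boldsymbol\mu_{\boldsymbol\theta},\mathbf R),$$

where $\mathbf C$, $\mathbf R_{\mathbf{nn}}\succ\mathbf 0$, and $\boldsymbol\mu_{\boldsymbol\theta}$ are given. We measure the parameter and all its estimates from $\boldsymbol\mu_{\boldsymbol\theta}$. The posterior is then $\mathcal N(\boldsymbol\Sigma\boldsymbol\eta,\boldsymbol\Sigma)$, where

$$\boldsymbol\Sigma=(\mathbf R^{-1}+\boldsymbol\Omega)^{-1},\quad \boldsymbol\Omega=\mathbf C^T\mathbf R_{\mathbf{nn}}^{-1}\mathbf C,\quad \boldsymbol\eta=\mathbf C^T\mathbf R_{\mathbf{nn}}^{-1}(\mathbf y-\mathbf C\boldsymbol\mu_{\boldsymbol\theta}). \tag{1}$$

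Suppose that all we know of the prior covariance is

$$\mathbf 0\prec\mathbf R_{\min}\preceq\mathbf R\preceq\mathbf R_{\max}, \tag{2}$$

and let Γ be the resulting class of priors. An estimate is *conditional Γ-minimax* if, for the observed $\mathbf y$, it minimizes the largest posterior expected squared error over Γ.

This criterion goes back to Watson [8] and was studied for convex losses by Betrò and Ruggeri [2]. Berger [1] gives the background in robust Bayesian analysis. For the class (2), Leamer [5] showed that the posterior means form an ellipsoid, and Pötzelberger and Polasek [7] studied credible regions.

The closest work is that of DasGupta and Studden [3] and of Pham, Bui, and Venkatesh [6]. The former found the minimax estimate when the ellipsoid is a ball. (We rely on the account of [3] given in [6].) The main theorem of the latter [6, Theorem 3] extends the formula to any ellipsoid, provided that $\boldsymbol\eta$ points along a longest axis. We know of no other proof of that theorem.

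Our main contribution is a simpler proof. The formula is due to [3]. The idea of exhibiting two tied worst-case covariance matrices, and the pair used below, are taken from [6, Appendix J], which credits the approach to [3]. What is new is the argument that no other matrix is worse. Lowering the covariance from its upper bound displaces the posterior mean and reduces the posterior variance. We bound both effects by the largest eigenvalue of the decrease, and only a scalar inequality remains.

Section II contains the theorem, its proof, and two results for arbitrary data. Section III works through an example, and Section IV concludes. The Appendices contain the standard reformulation of the problem and the proofs of the two additional results.

*Notation:* Vectors and matrices are in bold, $\|\cdot\|$ is the Euclidean norm, and $\mathrm{tr}[\cdot]$ is the trace. For symmetric matrices, we write $\mathbf A\preceq\mathbf B$ when $\mathbf x^T\mathbf A\mathbf x\le\mathbf x^T\mathbf B\mathbf x$ for all $\mathbf x$. We write $\mathbf A\succ\mathbf 0$ when $\mathbf A$ is positive definite.

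## II. The Γ-Minimax Solution

Let $\boldsymbol\Sigma_{\min}$ and $\boldsymbol\Sigma_{\max}$ be the posterior covariances that (1) assigns to $\mathbf R_{\min}$ and $\mathbf R_{\max}$, and let $\mathcal S=\{\boldsymbol\Sigma:\boldsymbol\Sigma_{\min}\preceq\boldsymbol\Sigma\preceq\boldsymbol\Sigma_{\max}\}$. As in [3] and [6], the problem takes the following form.

*Lemma 1:* The conditional Γ-minimax estimates are the minimizers over $\mathbb R^K$ of

$$g(\hat{\boldsymbol\theta})=\sup_{\boldsymbol\Sigma\in\mathcal S}f(\hat{\boldsymbol\theta},\boldsymbol\Sigma),\qquad f(\hat{\boldsymbol\theta},\boldsymbol\Sigma)=\|\hat{\boldsymbol\theta}-\boldsymbol\Sigma\boldsymbol\eta\|^2+\mathrm{tr}[\boldsymbol\Sigma].$$

Appendix A recalls the proof.

### A. The Closed-Form Solution

Put $\mathbf D=\boldsymbol\Sigma_{\max}-\boldsymbol\Sigma_{\min}$ and let $\lambda$ be its largest eigenvalue. Define

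$$\gamma=\boldsymbol\eta^T\mathbf D\boldsymbol\eta,\qquad t=\begin{cases}0,&\gamma\le1,\\ \tfrac12(1-1/\gamma),&\gamma>1.\end{cases}$$

With $\boldsymbol\mu_{\max}=\boldsymbol\Sigma_{\max}\boldsymbol\eta$, the candidate estimate and its risk at the upper bound are

$$\hat{\boldsymbol\theta}^*=\boldsymbol\mu_{\max}-t\mathbf D\boldsymbol\eta,\qquad V=\mathrm{tr}[\boldsymbol\Sigma_{\max}]+t^2\|\mathbf D\boldsymbol\eta\|^2. \tag{3}$$

For $\gamma>1$, this is the estimate $\boldsymbol\mu_c+(\boldsymbol\mu_{\max}-\boldsymbol\mu_c)/\gamma$ of [6, eq. (20)], where $\boldsymbol\mu_c=\boldsymbol\mu_{\max}-\frac12\mathbf D\boldsymbol\eta$.

***Theorem 1:*** *If $\gamma\le1$ or $\mathbf D\boldsymbol\eta=\lambda\boldsymbol\eta$, then $\hat{\boldsymbol\theta}^*$ is the unique conditional Γ-minimax estimate, and the minimax risk is $V$.*

*Proof:* Write $\boldsymbol\Sigma\in\mathcal S$ as $\boldsymbol\Sigma_{\max}-\boldsymbol\Delta$ with $\mathbf 0\preceq\boldsymbol\Delta\preceq\mathbf D$. Since $\hat{\boldsymbol\theta}^*-\boldsymbol\Sigma\boldsymbol\eta=\boldsymbol\Delta\boldsymbol\eta-t\mathbf D\boldsymbol\eta$,

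$$f(\hat{\boldsymbol\theta}^*,\boldsymbol\Sigma)-V=\|\boldsymbol\Delta\boldsymbol\eta\|^2-\mathrm{tr}[\boldsymbol\Delta]-2t(\mathbf D\boldsymbol\eta)^T\boldsymbol\Delta\boldsymbol\eta. \tag{4}$$

*Upper bound.* Let $d\in[0,\lambda]$ be the largest eigenvalue of $\boldsymbol\Delta$, and let $s=\boldsymbol\eta^T\boldsymbol\Delta\boldsymbol\eta\in[0,\gamma]$. The eigenvalues of $\boldsymbol\Delta$ lie in $[0,d]$, so $\boldsymbol\Delta^2\preceq d\boldsymbol\Delta$ and $\mathrm{tr}[\boldsymbol\Delta]\ge d$. Also $s-1\le2ts$, because $(1-2t)s\le(1-2t)\gamma\le1$. Hence

$$\|\boldsymbol\Delta\boldsymbol\eta\|^2-\mathrm{tr}[\boldsymbol\Delta]\;\le\;d(s-1)\;\le\;2t\lambda s. \tag{5}$$

Either hypothesis gives $t\mathbf D\boldsymbol\eta=t\lambda\boldsymbol\eta$, so (5) says exactly that (4) is nonpositive. Thus $g(\hat{\boldsymbol\theta}^*)\le V$.

*Lower bound.* It remains to show that

$$g(\hat{\boldsymbol\theta}^*+\mathbf h)\ge V+\|\mathbf h\|^2\quad\text{for all }\mathbf h\in\mathbb R^K. \tag{6}$$

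If $\gamma\le1$, the right side is $f(\hat{\boldsymbol\theta}^*+\mathbf h,\boldsymbol\Sigma_{\max})$. If $\gamma>1$, take $\boldsymbol\Delta_*=\mathbf D\boldsymbol\eta\boldsymbol\eta^T\mathbf D/\gamma$. This is feasible by the Cauchy–Schwarz inequality $(\mathbf x^T\mathbf D\boldsymbol\eta)^2\le\gamma\,\mathbf x^T\mathbf D\mathbf x$. Since $\boldsymbol\Delta_*\boldsymbol\eta=\mathbf D\boldsymbol\eta$, the value of (4) at $\boldsymbol\Delta_*$ is $(1-1/\gamma-2t)\|\mathbf D\boldsymbol\eta\|^2=0$. Therefore

$$\begin{aligned}f(\hat{\boldsymbol\theta}^*+\mathbf h,\boldsymbol\Sigma_{\max})&=V+\|\mathbf h\|^2-2t\,\mathbf h^T\mathbf D\boldsymbol\eta,\\ f(\hat{\boldsymbol\theta}^*+\mathbf h,\boldsymbol\Sigma_{\max}-\boldsymbol\Delta_*)&=V+\|\mathbf h\|^2+2(1-t)\,\mathbf h^T\mathbf D\boldsymbol\eta.\end{aligned}$$

Whatever the sign of $\mathbf h^T\mathbf D\boldsymbol\eta$, one of these is at least $V+\|\mathbf h\|^2$. ■

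*Remarks:*

- The condition $\mathbf D\boldsymbol\eta=\lambda\boldsymbol\eta$ says that $\boldsymbol\eta$ lies in the top eigenspace of $\mathbf D$, whatever its dimension. Theorem 1 therefore contains [6, Theorem 3] in full. It also contains the spherical case of [3], quoted as [6, Theorem 2], and the case $\gamma\le1$ of [6, Theorem 1]. Neither $\mathbf D$ nor $\boldsymbol\Omega$ has to be invertible.
- The upper bound in [6, Appendix J] is obtained by expanding about the midpoint of $\mathcal S$ and proving two matrix inequalities. One uses a spectral bound for an indefinite matrix. The other uses a trace inequality for products [6, Lemma 6], which is derived there from an eigenvalue inequality in [4]. The case $\gamma\le1$ has its own proof in [6, Appendix G]. Line (5) replaces all of these, because the common factor $d$ lets the displacement of the mean be compared directly with the trace.
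- Optimality is deduced in [6] from a sufficient condition (Proposition 5 there). That condition is formulated on a boundary subset of $\mathcal S$ and is proved by a local expansion together with the convexity of $g$. The verification that the two covariance matrices tie is omitted. Here the tie is the definition of $t$, and optimality and uniqueness are read off from two exact identities.

### B. Arbitrary Data

The results of this subsection are not needed for Theorem 1.

*1) Accuracy of the Formula:* It is suggested in [6] that (3) should remain useful when the leading eigenvalues of $\mathbf D$ are close. The proofs of (5) and (6) did not use the eigenspace condition, so they give a quantitative statement of this kind.

*Corollary 1:* For any $\mathbf D$ and $\boldsymbol\eta$, let $\varepsilon=t^2(\lambda^2\|\boldsymbol\eta\|^2-\|\mathbf D\boldsymbol\eta\|^2)$. The minimax risk lies in $[V,V+\varepsilon]$, and every minimax estimate is within distance $\sqrt\varepsilon$ of $\hat{\boldsymbol\theta}^*$.

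See Appendix B for the proof.

*2) Worst-Case Covariance Matrices:* Assume now that $\mathbf D\succ\mathbf 0$. Leamer's ellipsoid is

$$\mathcal E=\{\boldsymbol\mu:(\boldsymbol\mu-\boldsymbol\mu_c)^T\mathbf D^{-1}(\boldsymbol\mu-\boldsymbol\mu_c)\le\gamma/4\}.$$

The algorithm of [6] looks for worst-case posterior means only on the boundary of $\mathcal E$. That they lie there is shown in [6] for $K=2$ and conjectured in [6, Appendix M], with numerical evidence for $K=3$. Measuring covariances from the upper bound settles the question for all $K$.

*Proposition 1:* Fix any $\hat{\boldsymbol\theta}$, let $\boldsymbol\Sigma$ maximize $f(\hat{\boldsymbol\theta},\cdot)$ over $\mathcal S$, and put $\mathbf v=\boldsymbol\mu_{\max}-\boldsymbol\Sigma\boldsymbol\eta$. Then $\boldsymbol\Sigma\boldsymbol\eta$ is on the boundary of $\mathcal E$. Moreover, either $\boldsymbol\Sigma=\boldsymbol\Sigma_{\max}$, or $\mathbf v\ne\mathbf 0$ and

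$$\boldsymbol\Sigma=\boldsymbol\Sigma_{\max}-\frac{\mathbf v\mathbf v^T}{\mathbf v^T\mathbf D^{-1}\mathbf v}. \tag{7}$$

See Appendix C for the proof. A worst-case covariance is thus an explicit function of its boundary point, and no semi-definite program is needed to recover it.

## III. Numerical Example

We take the bounds $\boldsymbol\Sigma_{\min}=\mathbf I$ and $\boldsymbol\Sigma_{\max}=\mathrm{diag}(5,3)$ from [6, Appendix A], so that $\mathbf D=\mathrm{diag}(4,2)$ and $\lambda=4$. Both data vectors below give $\gamma=2$ and $t=1/4$.

- For $\boldsymbol\eta=(1/\sqrt2,0)^T$, Theorem 1 gives the minimax estimate $4\boldsymbol\eta$ and the risk $17/2$. The two tied covariances are $\mathrm{diag}(5,3)$ and $\mathrm{diag}(1,3)$. Their risks split into squared bias and variance as $\frac12+8$ and $\frac92+4$, respectively.
- For $\boldsymbol\eta=(1,1)^T/\sqrt3$, the eigenspace condition fails. Here $V=101/12$ and $\varepsilon=1/4$, so Corollary 1 places the minimax risk between $8.416$ and $8.667$. The value computed numerically in [6] is $8.426$.

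## IV. Conclusion

The theorem of Pham, Bui, and Venkatesh follows from the scalar bound (5) and a comparison of two priors. The same steps bound the error of the formula for arbitrary data. In every dimension, a worst-case covariance differs from the upper bound by a matrix of rank at most one when $\mathbf D\succ\mathbf 0$. We do not give a closed-form minimax estimate for general $\boldsymbol\eta$.

## Appendix A: Proof of Lemma 1

Under the posterior $\mathcal N(\boldsymbol\Sigma\boldsymbol\eta,\boldsymbol\Sigma)$, the bias–variance decomposition gives $\mathsf E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2=f(\hat{\boldsymbol\theta},\boldsymbol\Sigma)$.

Inversion reverses the order of positive definite matrices, so (2) implies $\boldsymbol\Sigma\in\mathcal S$. Conversely, $\boldsymbol\Sigma\in\mathcal S$ implies $\mathbf R_{\max}^{-1}\preceq\boldsymbol\Sigma^{-1}-\boldsymbol\Omega\preceq\mathbf R_{\min}^{-1}$. Hence $\mathbf R=(\boldsymbol\Sigma^{-1}-\boldsymbol\Omega)^{-1}$ exists, satisfies (2), and has posterior covariance $\boldsymbol\Sigma$. ■

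## Appendix B: Proof of Corollary 1

Let $\hat{\boldsymbol\theta}^\circ=\boldsymbol\mu_{\max}-t\lambda\boldsymbol\eta$. For every $\boldsymbol\Sigma=\boldsymbol\Sigma_{\max}-\boldsymbol\Delta\in\mathcal S$, expanding the square and applying (5) gives

$$f(\hat{\boldsymbol\theta}^\circ,\boldsymbol\Sigma)-(V+\varepsilon)=\|\boldsymbol\Delta\boldsymbol\eta\|^2-\mathrm{tr}[\boldsymbol\Delta]-2t\lambda\,\boldsymbol\eta^T\boldsymbol\Delta\boldsymbol\eta\le0.$$

Thus $\inf g\le V+\varepsilon$. By (6), $\inf g\ge V$, and any minimizer $\hat{\boldsymbol\theta}^*+\mathbf h$ satisfies $V+\|\mathbf h\|^2\le V+\varepsilon$. ■

## Appendix C: Proof of Proposition 1

Let $\boldsymbol\Delta=\boldsymbol\Sigma_{\max}-\boldsymbol\Sigma$, so that $\mathbf v=\boldsymbol\Delta\boldsymbol\eta$, and let $s=\boldsymbol\eta^T\mathbf v\ge0$. Since $\boldsymbol\Sigma\boldsymbol\eta-\boldsymbol\mu_c=\frac12\mathbf D\boldsymbol\eta-\mathbf v$, the point $\boldsymbol\Sigma\boldsymbol\eta$ is on the boundary of $\mathcal E$ exactly when

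$$\mathbf v^T\mathbf D^{-1}\mathbf v=s. \tag{8}$$

If $s=0$, then $\mathbf v=\mathbf 0$ because $\boldsymbol\Delta\succeq\mathbf 0$, so (8) holds. Replacing $\boldsymbol\Delta$ by $\mathbf 0$ raises the risk by $\mathrm{tr}[\boldsymbol\Delta]$, so maximality forces $\boldsymbol\Delta=\mathbf 0$.

If $s>0$, put $\boldsymbol\Delta_1=\mathbf v\mathbf v^T/s$. Then $\boldsymbol\Delta_1\boldsymbol\eta=\mathbf v$, and $\mathbf 0\preceq\boldsymbol\Delta_1\preceq\boldsymbol\Delta$ by the Cauchy–Schwarz inequality. Replacing $\boldsymbol\Delta$ by $\boldsymbol\Delta_1$ raises the risk by $\mathrm{tr}[\boldsymbol\Delta-\boldsymbol\Delta_1]$, so maximality forces $\boldsymbol\Delta=\boldsymbol\Delta_1$.

Multiplying on both sides by $\mathbf D^{-1/2}$ shows that $\mathbf 0\preceq\tau\mathbf v\mathbf v^T\preceq\mathbf D$ exactly when $0\le\tau\le1/(\mathbf v^T\mathbf D^{-1}\mathbf v)$. On this interval, $f(\hat{\boldsymbol\theta},\boldsymbol\Sigma_{\max}-\tau\mathbf v\mathbf v^T)$ is a quadratic in $\tau$ with leading coefficient $s^2\|\mathbf v\|^2>0$, so only an endpoint can maximize it. The maximizer $\tau=1/s$ is positive and must therefore be the right endpoint. This gives (7) and (8). ■
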